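# Discovering Unseen Bodies from a Single Trajectory: Uniqueness in Le Verrier's Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When visible matter cannot explain the motion of a body, the usual remedy is to postulate unseen bodies. This paper asks whether the motion determines them. We prove that for almost every Newtonian system of $n\ge3$ bodies in space, an arbitrarily short record of *one coordinate of one body* determines all masses, positions and velocities, up to the evident symmetries. No other system with at most $n$ bodies produces the same record, and no generic system with more bodies does. The reconstruction is locally Lipschitz stable, and $7n-5$ radial velocities taken at random times suffice. We also allow the force law to be unknown. Any smallest model that reproduces an open family of visible trajectories, by coupling the visible body through a potential to a hidden Lagrangian system, is Newtonian gravity in other coordinates. Both results rest on the fact that passive observations determine, up to three constants, how the visible body would respond to a push.

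## I. Introduction

Neptune was found by asking which unseen planet would account for the motion of Uranus [1]. Many extrasolar planets have been found by asking the same question about the radial velocity of a star. Liu *et al.* [2] proposed to automate such discoveries. Their Neural New-Physics Detector splits an observed acceleration into a Lagrangian part and a residual, and in one experiment they recover Neptune by fitting the pull of one planet to that residual. A fit shows that a hidden body *could* explain the data. To call it a discovery, one needs to know that different bodies, or a different law of force, could not explain the data equally well.

This can fail. In a two-body system, the motion of body 1 about the center of mass involves the masses only through $m_2^3/(m_1+m_2)^2$, so even perfect data leave the companion undetermined. We show that the ambiguity generically disappears for three or more bodies. The result concerns the exact spatial $n$-body problem. It assumes no small masses or nearly circular orbits, and the competing explanation may be arbitrarily far from the true one. We then take up the setting emphasized in [2], in which the force law is also unknown.

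Numerical studies have shown that interactions between planets can resolve the degeneracy between mass and inclination in radial velocity fits [3–5]. We know of no earlier proof of uniqueness. Takens' theorem [6] reconstructs a generic dynamical system from one observable, but only up to a change of variables that erases the meaning of masses and positions. Minimal Hamiltonian realizations of control systems are unique [7], but this requires the response to applied forces, which an astronomer cannot measure.

Our starting point is Henneaux's approach [8] to the inverse problem of the calculus of variations [9]. He used equal-time brackets to constrain the Lagrangians of a fully observed system, and we adapt this idea to one observed coordinate. To verify the resulting condition we use methods from the theory of non-integrability: the weak-coupling limit of Bruns [10] and the complex-time monodromy of Ziglin [11], in the spirit of Malgrange's Galois groupoid [12]. See [13] for recent work on $n$-body non-integrability.

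Section II formulates the problem and introduces the response function. Section III presents the two uniqueness theorems and their limitations. The appendices contain the formal statements and all proofs.

## II. Method

### A. Notation

A *state* $\mathbf x=(m,q,v)$ lists the positive masses $m_i$, the distinct positions $q_i\in\mathbb R^3$ and the velocities $v_i$ of $n$ bodies at time $0$. Write $q_{ij}=q_i-q_j$, $v_{ij}=v_i-v_j$ and $r_{ij}=|q_{ij}|$. The bodies obey

$$\ddot q_i=-\sum_{j\ne i}m_j\,q_{ij}/r_{ij}^3. \tag{1}$$

We use the Poisson bracket

$$\{f,g\}=\Pi(df,dg)=\sum_i m_i^{-1}\left(\partial_{q_i}f\cdot\partial_{v_i}g-\partial_{v_i}f\cdot\partial_{q_i}g\right)$$

and write $X_h=\{\cdot,h\}$. The vector field of Eq. (1) is $D=X_H$, where $H$ is the energy. The masses count as coordinates, so the state space has dimension $7n$.

Body 1 is visible and has position $q_1=(x,y,z)$. The line of sight is $e=(0,0,1)$, and the *signal* is the germ of $z(t)$ at $t=0$.

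A statement holds for *generic* states if it holds outside the zero set of a nonzero polynomial in $(m,q,v)$ that depends only on $n$. Generic states form an open dense set of full measure. The true system always has $n\ge3$.

### B. Equivalent systems

**Definition.** Two states are *equivalent* if their solutions differ by a relabeling of the hidden bodies and a map $q_i(t)\mapsto Oq_i(t)+a+bt$, where $O\in O(3)$, $Oe=e$ and $a,b\perp e$. A *rival* of a state is any state, with any number of bodies, that has the same signal.

Equivalent states are rivals, and a generic equivalence class has dimension five. The inverse problem asks whether there are other rivals.

### C. The response function

For a tangent vector $w$ at $\mathbf x$, let $\delta_wz(t)$ be the corresponding first variation of the signal. These functions form a vector space $\mathcal V$. We identify $u_1\wedge u_2\in\Lambda^2\mathcal V$ with the kernel $u_1(s)u_2(t)-u_2(s)u_1(t)$, and extend the Wronskian

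$$W(u_1\wedge u_2)=u_1\dot u_2-\dot u_1u_2$$

linearly to $\Lambda^2\mathcal V$. Elements of $\mathcal V$ are analytic, so $W(u_1\wedge u_2)\equiv0$ only if $u_1\wedge u_2=0$.

The *response function* is the image of $\Pi$ in $\Lambda^2\mathcal V$:

$$R(s,t)=\{z(s),z(t)\}. \tag{2}$$

It gives the displacement at time $t$ per unit impulse applied to the visible body at time $s$. Its Wronskian is the constant $\{z,\dot z\}=1/m_1$.

### D. Passive data determine the response

The space $\mathcal V$ is defined by the signals alone, whereas $R$ uses the hidden masses and coordinates. The following result connects the two.

**Proposition 1.** *At a generic state:*

*(i) $\delta_wz\equiv0$ exactly when $w$ is tangent to the equivalence class. Thus $\dim\mathcal V=7n-5$.*

*(ii) The elements of $\Lambda^2\mathcal V$ with constant Wronskian are spanned by $R$, $1\wedge t$ and*

$$R_0=1\wedge(t\dot z-2z)-t\wedge\dot z. \tag{3}$$

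The proof occupies Appendices A and B. A model of the same dimension that reproduces the signals has the same space $\mathcal V$. If its visible body has ordinary inertia, its response function also has constant Wronskian. By (ii), the two models then nearly agree on the effect of displacing the visible body. A body that can be displaced probes the gravitational field around it, and that field locates its sources.

## III. Results

### A. Discovery of hidden bodies

**Theorem 1 (informal).** *The signal of a generic system determines it, up to equivalence, among all systems with no more bodies and among all generic systems of any size. The determination is stable, and $7n-5$ radial velocities at random times are enough.*

Appendix C gives the formal statement. The recovered quantities include the number of bodies, the mass of the visible body and all mutual inclinations.

The number of measurements is within one of the parameter count, since radial velocity curves depend on $7n-6$ parameters. For a star with two planets, sixteen exact measurements single out the true system among all systems of at most three bodies.

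### B. Discovery of the force law

Now replace the hidden bodies by unknown variables $\theta\in\mathbb R^d$, governed together with the visible position $q\in\mathbb R^3$ by

$$L'=\tfrac12\mu|\dot q|^2+\Lambda(\theta,\dot\theta)-V'(q,\theta). \tag{4}$$

Here $\mu>0$, and $\Lambda$ and $V'$ are arbitrary smooth functions with $\partial_{\dot\theta}^2\Lambda$ invertible. They could, for example, be neural networks. We assume no symmetry and no pairwise structure.

**Theorem 2 (informal).** *If a model of the form (4) reproduces the visible trajectories of an open set of Newtonian initial conditions with fixed generic masses, then $d\ge3n-3$. If $d=3n-3$, then locally its configuration variables are the positions of the true bodies in other coordinates, and its equations of motion are Eq. (1).*

Appendix D gives the formal statement. Matching the trajectories provides only a correspondence between two phase spaces. The theorem shows that this correspondence also respects the distinction between positions and velocities, and it identifies the Lagrangian.

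### C. Discovery requires generic data

Genericity cannot be dropped from Theorem 1. A body in a Lagrange equilateral solution follows a Kepler orbit, so it has two-body rivals.

Three limitations remain. We show that rivals with more than $n$ bodies must be non-generic, but we do not prove that they never exist. We do not compute the exceptional polynomial. Finally, the stability constants are not estimated, and they may be large when the interactions are weak.

## IV. Conclusion

We have shown that the inverse problem behind the discovery of Neptune generically has a unique smallest solution, even when only one coordinate of one body is observed. With a family of visible trajectories, the law of gravitation is determined as well. In these settings, an exact fit of minimal size has found the true hidden bodies. The main open question is whether a generic signal can have any rival with more bodies.

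## References

[1] U. J. Le Verrier, *Recherches sur les mouvements de la planète Herschel* (Paris, 1846).

[2] Z. Liu, B. Wang, Q. Meng, W. Chen, M. Tegmark and T.-Y. Liu, Machine-learning non-conservative dynamics for new-physics detection, arXiv:2106.00026.

[3] G. Laughlin and J. E. Chambers, Short-term dynamical interactions among extrasolar planets, arXiv:astro-ph/0101423.

[4] M. Nauenberg, Determination of masses and other properties of extra-solar planetary systems with more than one planet, arXiv:astro-ph/0112115.

[5] A. Pál, Analysis of radial velocity variations in multiple planetary systems, arXiv:1005.5095.

[6] F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. **898**, 366 (1981).

[7] P. E. Crouch and A. J. van der Schaft, *Variational and Hamiltonian Control Systems* (Springer, 1987).

[8] M. Henneaux, Equations of motion, commutation relations and ambiguities in the Lagrangian formalism, Ann. Phys. **140**, 45 (1982).

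[9] J. Douglas, Solution of the inverse problem of the calculus of variations, Trans. Amer. Math. Soc. **50**, 71 (1941).

[10] H. Bruns, Über die Integrale des Vielkörper-Problems, Acta Math. **11**, 25 (1887).

[11] S. L. Ziglin, Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I, Funct. Anal. Appl. **16**, 181 (1982).

[12] B. Malgrange, Le groupoïde de Galois d'un feuilletage, Monogr. Enseign. Math. **38**, 465 (2001).

[13] A. J. Maciejewski, M. Przybylska and T. Combot, Non-integrability of the $n$-body problem, arXiv:2502.01426.

[14] W. Magnus, On the exponential solution of differential equations for a linear operator, Comm. Pure Appl. Math. **7**, 649 (1954).

[15] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[16] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. **12**, 553 (2002).

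[17] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.

## Appendix A: Algebraic structures preserved by the flow

Let $\mathcal M$ be the complex variety of tuples $(m,q,v,r)$ with $m_i\neq0$ and $r_{ij}^2=q_{ij}\cdot q_{ij}\ne0$. It is smooth, with local coordinates $(m,q,v)$. It is irreducible because the $q_{ij}\cdot q_{ij}$ are distinct irreducible polynomials. Generic real states avoid any given proper algebraic subset of $\mathcal M$. Near real points, $|\cdot|$ denotes the holomorphic extension of the Euclidean norm.

Insert a coupling constant:

$$H_\epsilon=\tfrac12\sum_i m_i|v_i|^2-\epsilon\sum_{i<j}m_im_j/r_{ij},\qquad D_\epsilon=X_{H_\epsilon}.$$

For $\epsilon\ne0$, the map $m\mapsto\epsilon m$ carries $D_\epsilon$ to $D$. Let $\mathfrak e$ be the nine-dimensional algebra of translations, boosts and rotations. Let $\mathfrak s$ be the Lie algebra spanned by $\mathfrak e$, $D_\epsilon$ and the scalings

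$$S_1=m\,\partial_m+q\,\partial_q,\qquad S_2=2m\,\partial_m+v\,\partial_v.$$

At $\epsilon=0$, these twelve fields are already independent on bodies 1 and 2, at real states with $q_{12}\times v_{12}\neq0$. Indeed, consider a combination that vanishes on this pair. It fixes $|v_{12}|$ and the masses, so it contains no scaling. It fixes $v_{12}$ and $q_{12}\times v_{12}$, so it contains no rotation. It fixes $q_{12}$, so it contains no $D_0$, and it is then zero. By continuity and rescaling, the fields are generically independent at $\epsilon=1$ too.

We work where they are independent, and write $\Xi\subset T^*\mathcal M$ for their annihilator. Call a local holomorphic function $h$ *admissible* if

$$\mathfrak e\,h=0,\qquad D_\epsilon h=0,\qquad S_1h=2h,\qquad S_2h=3h. \tag{A1}$$

The tensor $\Pi$ has scaling weights $-2$ and $-3$. Hence admissible functions form a Lie algebra, and their fields $X_h$ commute with $\mathfrak s$.

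Commutators in $\mathfrak s$ contain no scaling, so by Frobenius' theorem an admissible function can be prescribed freely on a transversal to $\mathfrak s$. The 2-jets of admissible functions therefore form a holomorphic vector bundle $\mathcal H$ over $(\epsilon,\mathbf x)$, cut out by Eq. (A1) and its first derivatives. The jets with zero value and differential form $\mathrm{Sym}^2\Xi$.

**Proposition 2.** *Let $n\ge3$ and $\epsilon=1$. Let $\mathcal K$ be an algebraic subbundle of $\Lambda^pT\mathcal M$ over a nonempty Zariski-open set. If the flow of $D$ preserves $\mathcal K$, then so does the flow of $X_h$ for every admissible $h$.*

We may assume $\mathcal K\ne0$. Take the exterior product of a rational basis of $\mathcal K$, pull it back by $m\mapsto\epsilon m$, and clear denominators. This gives a nonzero tensor field $A_\epsilon$ that is regular in $(\epsilon,\mathbf x)$. Write $A\parallel A'$ when all $2\times2$ minors of the pair vanish. We must show that

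$$\mathcal L_{X_h}A_\epsilon\parallel A_\epsilon, \tag{A2}$$

where $\mathcal L$ is the Lie derivative.

Fix a generic real state $\mathbf x_0$. Let $\mathfrak g$ consist of the formal power series in $\epsilon$, with coefficients holomorphic germs at $\mathbf x_0$, that satisfy Eqs. (A1) and (A2). It is a Lie algebra, and $\epsilon h\in\mathfrak g$ implies $h\in\mathfrak g$. Let $\mathfrak g_0$ be the Lie algebra of its constant terms.

For distinct pairs $a=ij$ and $b$, put

$$f_a=\frac{m_im_j}{|v_a|},\qquad \Delta_a=|q_a\times v_a|^2,\qquad g_{a,b}=f_a\frac{\{\Delta_a,f_b\}}{\Delta_a}+f_b\frac{\{\Delta_b,f_a\}}{\Delta_b}.$$

**Lemma 1.** *All $f_a$ and $g_{a,b}$ belong to $\mathfrak g_0$.*

*Proof.* Along the free motion, $r_a(t)=|q_a+tv_a|$ has two nonreal branch points. Those of different pairs are distinct.

Choose signs $\sigma_a=\pm1$. Take a path in complex time that starts at $0$, circles one branch point of each pair with $\sigma_a=-1$, and ends at a large positive time $\varrho$. There $r_a(t)\sim\sigma_a|v_a|t$. Form a loop by following this path, the circle $|t|=\varrho$, and the reversed path. Every $r_a$ returns to its initial value.

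For small $\epsilon$, continuing solutions of $D_\epsilon$ around this loop defines a holomorphic map $\Phi_\epsilon$ near $\mathbf x_0$, with $\Phi_0=\mathrm{id}$. It preserves $H_\epsilon$. Also $\Phi_\epsilon^*A_\epsilon\parallel A_\epsilon$, since the corresponding minors vanish for small times and continue analytically along the loop.

After the free flow is factored out, the Hamiltonian is $-\epsilon U_t$, where $U_t=\sum_a m_im_j/r_a(t)$. The Magnus expansion [14] gives $\Phi_\epsilon^*=\exp\mathcal L_{X_{h^\sigma}}$ as formal series, where

$$h^\sigma=-\epsilon\oint U_t\,dt\ \pm\ \frac{\epsilon^2}{2}\iint_{s<t}\{U_s,U_t\}\,ds\,dt+\cdots. \tag{A3}$$

The ordering is along the loop, and the sign is independent of $\sigma$. All terms are iterated integrals of iterated brackets of $U_t$.

Each term is invariant under $\mathfrak e$. Each has the scaling weights in Eq. (A1), because a small dilation of the loop does not change these integrals. Since $\Phi_\epsilon$ preserves $H_\epsilon$, we have $D_\epsilon h^\sigma=0$. Finally, $(\Phi_\epsilon^k)^*A_\epsilon\parallel A_\epsilon$ for all integers $k\geq0$. At each order in $\epsilon$ the minors are polynomials in $k$, and their linear coefficients give Eq. (A2). Thus $h^\sigma\in\mathfrak g$.

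We compute the first two terms. The residue at infinity gives

$$C:=\oint U_t\,dt=2\pi\mathrm i\sum_a\sigma_af_a.$$

Let $I$ be the integral of $U_t$ along the outgoing path. The double integral in Eq. (A3) equals $2\{I,C\}$ plus the double integral over the circle. On the circle, $U_t=t^{-1}\sum_a\sigma_af_a+O(t^{-2})$. The $f_a$ commute, so the contribution of the circle is $O(1/\varrho)$.

An antiderivative of $1/r_a(t)$ is

$$\frac{\sigma_a}{|v_a|}\log\left(q_a\cdot v_a+|v_a|^2t+\sigma_a|v_a|r_a(t)\right).$$

Since $(q_a\cdot v_a+|v_a|r_a)(q_a\cdot v_a-|v_a|r_a)=-\Delta_a$, the logarithm at $t=0$ equals $\frac12\log\Delta_a+\sigma_a\psi_a$ plus a constant, with $\psi_a$ independent of the signs. Hence

$$I=-\sum_af_a\left(\tfrac12\sigma_a\log\Delta_a+\psi_a\right)+(\text{a function of }m,v,\varrho)+O(1/\varrho).$$

The second term commutes with $C$, and Eq. (A3) does not depend on $\varrho$. Letting $\varrho\to\infty$, the coefficient of $\epsilon^2$ is a nonzero constant times

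$$\sum_{a,b}f_a\left(\tfrac12\sigma_a\sigma_b\frac{\{\Delta_a,f_b\}}{\Delta_a}+\sigma_b\{\psi_a,f_b\}\right).$$

Now average over all signs. Up to nonzero constants, $\sigma_ah^\sigma$ averages to $\epsilon f_a+O(\epsilon^2)$, and $\sigma_a\sigma_bh^\sigma$ averages to $\epsilon^2g_{a,b}+O(\epsilon^3)$. ∎

**Lemma 2.** *Let $\mathfrak l$ be the complex Lie algebra generated by the $f_a$ and $g_{a,b}$. At a generic real state $\mathbf x$, its 2-jets fill $\mathcal H_{0,\mathbf x}$.*

*Proof.* Call a subspace $F\subset\Xi$ *full* if every element of $\mathrm{Sym}^2F$ is the 2-jet of an element of $\mathfrak l$. We first show that $\Xi$ is full, using two standard rules.

*Merging.* If $F$ and $F'$ are full and $\Pi(F,F')\ne0$, then $F+F'$ is full. This follows from $\{\xi^2,\eta^2\}=4\Pi(\xi,\eta)\,\xi\eta$, applied to generic $\xi\in F$ and $\eta\in F'$.

*Transport.* Let $\Theta_s$ be the flow of an element of $\mathfrak l$, and let $h\in\mathfrak l$. For small $s$, the 2-jet of $h\circ\Theta_s$ at $\mathbf x$ is the 2-jet of an element of $\mathfrak l$, since its Taylor coefficients in $s$ are jets of iterated brackets. The flows of the $f_a$ commute, fix $m$ and $v$, and move $q$ linearly in time. For their compositions the jet is rational in the flow times, so the rule holds for all complex times away from poles.

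**Step 1: three bodies.** Let $n=3$ and $\nu=v_{12}\times v_{23}$. For cyclic $(i,j,k)$ define

$$\kappa_k=\frac{|\nu|^{3/2}}{|v_{ij}|^3},\qquad \alpha_k=\frac{\nu\cdot(q_{ij}\times v_{ij})}{m_k|\nu|^{1/2}},\qquad \beta_k=\frac{|v_{ij}|\,\nu\cdot q_{ij}}{m_k|\nu|^{1/2}}.$$

These functions are invariant under $\mathfrak s$ at $\epsilon=0$, and $\Delta_{ij}=m_k^2(\alpha_k^2+\beta_k^2)/|\nu|$. The $f_a$ commute with all $\beta_k$ and $\kappa_k$, while

$$\{\alpha_k,f_{ij}\}=0,\qquad\{\alpha_k,f_{jk}\}=-\kappa_i,\qquad\{\alpha_k,f_{ki}\}=\kappa_j. \tag{A4}$$

Their flows therefore turn $\Delta_{ij}$ into $m_k^2\phi_+\phi_-/|\nu|$, where

$$\phi_\pm=\alpha_k+s\kappa_i+s'\kappa_j\pm\mathrm i\beta_k.$$

Choose complex $s,s'$ so that one factor $\phi_\pm$ vanishes at $\mathbf x$. The other does not, since generically $\beta_k\ne0$. Choose the flow time of $f_{ij}$, which does not enter $\phi_\pm$, so that the transported $\Delta_{jk}$ is nonzero at $\mathbf x$. By Eq. (A4), the transported $g_{ij,jk}$ equals $N/\phi_\pm$, with $N$ holomorphic and nonzero at $\mathbf x$.

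Approach these flow times from nearby ones, and multiply the 2-jet of $N/\phi_\pm$ by $\phi_\pm(\mathbf x)^3$. The limit is a nonzero multiple of $(d\phi_\pm)^2$.

As $(s,s')$ ranges over the line $\phi_\pm(\mathbf x)=0$, the covector $d\phi_\pm$ ranges over an affine line with direction $\eta_k=d\log(\kappa_i/\kappa_j)$. By polarization, its linear span $P_k^\pm$ is full. Modulo mass differentials, $\eta_j=3\,d\log(f_{ij}/f_{jk})$, so Eq. (A4) gives $\Pi(d\phi_\pm,\eta_j)\ne0$. The six spaces $P_k^\pm$ therefore merge.

The ratios $\kappa_i/\kappa_j$ determine the shape of the velocity triangle, and each $\kappa_k$ is a function of that shape. Thus

$$F=\mathrm{span}\{d\alpha_k,\ d\beta_k,\ d\kappa_k:\ k=1,2,3\}$$

is full. The same argument applies at nearby complex points.

**Step 2: mass ratios.** Put $u_k=\beta_k\kappa_k^{1/3}=\nu\cdot q_{ij}/m_k$. Differentiating $\sum_k m_ku_k=0$ gives

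$$\sum_ku_k\,dm_k\in F. \tag{A5}$$

This covector lies in the plane spanned by differentials of mass ratios. To obtain a second one, we find a flow that changes $\tau=m_1u_1/(m_3u_3)$.

The function $\chi=\Delta_{12}|v_{12}|^2/m_3^2$ has $d\chi\in F$. Let $Q,V$ be the position and velocity of body 3 relative to the center of mass of bodies 1 and 2, and let $\ell=q_{12}\times v_{12}$. Then

$$\tau=-\frac{m_1}{m_1+m_2}-\frac{v_{12}\cdot(V\times Q)}{V\cdot\ell}.$$

The flow of $|v_{12}|$ fixes $\tau$. The flow of $\Delta_{12}$ rotates $v_{12}$ about $\ell$ and fixes $Q$, $V$ and $\ell$. Hence $\{\tau,\chi\}\ne0$ generically.

Take $h\in\mathfrak l$ with 2-jet $(d\chi)^2$ at some generic point. Then $d\{\tau,h\}\ne0$ there, so $\{\tau,h\}\ne0$ generically. Pull $F$ back by the flow of $h$ for a short time. The result is full by transport, and it merges with $F$ by continuity. It contains the covector (A5) with a different ratio $u_1/u_3$. The sum is a full space containing $F$ and all differentials of mass ratios.

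This sum is $\Xi$. Indeed, take a vector that annihilates it. After subtracting an element of $\mathfrak s$, it has $\delta m=0$ and $\delta v=0$. Then $\delta\alpha_k=\delta\beta_k=0$ gives $\delta q_{ij}=c_kv_{ij}$. These three vectors sum to zero, so the $c_k$ are equal. The vector is therefore a time shift plus a translation.

**Step 3: any number of bodies.** Each triple $\{1,2,k\}$ supplies a full space $\Xi_{12k}\subset\Xi$. Each contains $d(\Delta_{12}|v_{12}|^2/m_1^2)$, whose bracket with $d\tau\in\Xi_{123}$ is nonzero. So these spaces merge. A vector annihilating their sum agrees on each triple with an element of $\mathfrak s$. These elements agree on the pair $\{1,2\}$ and hence coincide. Thus $\Xi$ is full.

**Step 4: lower derivatives.** If $h\in\mathfrak l$ has 2-jet $\xi^2/2$, then $\{h,f_{12}\}$ has value zero and differential $\Pi(\xi,df_{12})\,\xi$. By Eq. (A4) the factor is nonzero for generic $\xi$, so these differentials span $\Xi$. Finally, $f_{12}(\mathbf x)\ne0$. ∎

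*Proof of Proposition 2.* By the two lemmas, there are elements of $\mathfrak g$ whose 2-jets form a formal frame of $\mathcal H$ at $(0,\mathbf x_0)$. The minors in Eq. (A2) define a holomorphic linear map on $\mathcal H$ that annihilates this frame. Its Taylor series therefore vanishes. The base of $\mathcal H$ is Zariski-open in $\mathbb C\times\mathcal M$, hence connected, so the map vanishes identically. Now set $\epsilon=1$. ∎

## Appendix B: Proof of Proposition 1

We work over $\mathbb C$ with $\epsilon=1$. The real statement follows by taking real parts.

Let $\mathcal N$ be the kernel of $w\mapsto\delta_wz$. Let $\mathcal K\subset\Lambda^2T\mathcal M$ consist of the bivectors whose image in $\Lambda^2\mathcal V$ has zero Wronskian. These are the common kernels of the regular forms $\mathcal L_D^kdz$ and $\mathcal L_D^k(dz\wedge d\dot z)$, respectively, for $k\ge0$. So both are generically algebraic subbundles. The flow preserves them because it only shifts time, and Proposition 2 applies.

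**Step 1: admissible flows.** Let $\Sigma$ be the level set through $\mathbf x$ of the masses, $\sum m_iq_i$, $\sum m_iv_i$, the angular momentum $J$, and $H$. We claim that the values $X_h(\mathbf x)$ of admissible functions fill $T_{\mathbf x}\Sigma$.

The ten functions after the masses generate $\mathfrak e$ and $D$. Hence $T_{\mathbf x}\Sigma$ consists of the vectors $\Pi\eta$, where $\eta$ is a covector at fixed masses that annihilates $\mathfrak e$ and $D$. The field $2S_1-S_2$ fixes the masses. Set $h(\mathbf x)=\eta(2S_1-S_2)$ and extend $\eta$ so that $\eta(S_1)=2h(\mathbf x)$. This is an admissible 1-jet, which proves the claim.

Next, the seven functions $(q_1,v_1,\ddot z)$ are generically independent on $\Sigma$. Moving body 1 and the center of mass of bodies 2 and 3 adjusts $q_1$, $v_1$, $\sum m_iq_i$ and $\sum m_iv_i$ freely. It remains to show that $(J,H,\ddot z)$ has rank five in $(q_{23},v_{23})$.

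If $q_{23}\cdot v_{23}\ne0$, varying $v_{23}$ produces every $\delta H$ and every $\delta J\perp q_{23}$, with $\delta\ddot z=0$. Varying $q_{23}$ adjusts $q_{23}\cdot\delta J$ and $\delta\ddot z$ independently, provided that $q_{23}\times v_{23}$ and $\nabla_{q_{23}}\ddot z$ are independent. This holds generically, because the latter vector is generically nonzero and does not involve velocities.

**Step 2: variations due to symmetries.** Five fields of $\mathfrak s$ are tangent to the equivalence class. The other seven give variations spanning

$$\mathcal V_{\rm sym}=\mathrm{span}\{1,\ t,\ x,\ y,\ z,\ \dot z,\ t\dot z\}.$$

In particular, $S_1$ gives $z-t\dot z$ and $S_2$ gives $t\dot z$.

Admissible flows preserve $\mathcal N$, $\mathcal K$ and each field of $\mathfrak s$, and they are locally transitive on $\Sigma$. So a linear relation among these seven functions, or among their Wronskians, holds with the same coefficients at all nearby points of $\Sigma$. By Step 1 it is a polynomial identity in the independent variables $t,x,y,z,\dot x,\dot y,\dot z,\ddot z$. In particular, the seven functions are independent, and $\dim(\mathcal N\cap\mathfrak s)=5$.

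Grade the Wronskians by their degrees in $(x,\dot x)$, $(y,\dot y)$ and $(z,\dot z,\ddot z)$. In every graded piece of $\Lambda^2\mathcal V_{\rm sym}$ but one, all elements are decomposable, so $W$ is injective there. The exception is $\mathrm{span}\{1,t\}\wedge\mathrm{span}\{z,\dot z,t\dot z\}$, whose six Wronskians are

$$\dot z,\quad \ddot z,\quad \dot z+t\ddot z,\quad t\dot z-z,\quad t\ddot z-\dot z,\quad t^2\ddot z.$$

Their only relation is $W(R_0)=0$. Thus $R_0$ spans the kernel of $W$ on $\Lambda^2\mathcal V_{\rm sym}$.

**Step 3: all variations.** For $\xi\in\Xi$, take an admissible function with 2-jet $\xi^2/2$. Its flow fixes $\mathbf x$. By Proposition 2, its linearization, which up to sign is

$$w\mapsto\xi(w)\,\Pi\xi, \tag{B1}$$

preserves $\mathcal N$ and, acting as a derivation, $\mathcal K$.

The space $\Pi\Xi$ consists of the values $X_h(\mathbf x)$ with $h(\mathbf x)=0$, so it has codimension at most one in $T_{\mathbf x}\Sigma$. Since $z,\dot z,\ddot z$ are independent on $\Sigma$, its image in $\mathcal V$ has dimension at least two.

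If some $w\in\mathcal N$ lay outside $\mathfrak s$, then $\xi(w)\neq0$ for generic $\xi\in\Xi$, and Eq. (B1) would give $\Pi\Xi\subset\mathcal N$. This is impossible. So $\mathcal N\subset\mathfrak s$, and Step 2 proves (i).

For (ii), let $B\in\Lambda^2\mathcal V$ have constant Wronskian. Subtract a multiple of $1\wedge t$ so that $W(B)=0$. By (i), we may regard $\Xi$ as the annihilator of $\mathcal V_{\rm sym}$ in $\mathcal V^*$. Up to sign, Eq. (B1) sends $B$ to $R\xi\wedge B\xi$, where juxtaposition denotes contraction. This element is decomposable and has zero Wronskian, so it vanishes.

Thus $B\xi=c(\xi)R\xi$ whenever $R\xi\ne0$. For generic $\xi,\eta$, the vectors $R\xi$ and $R\eta$ are independent, and linearity gives $c(\xi)=c(\xi+\eta)=c(\eta)$. Hence $B-cR$ annihilates $\Xi$ for a constant $c$, and so lies in $\Lambda^2\mathcal V_{\rm sym}$. Its Wronskian is constant. By Step 2 it is a combination of $1\wedge t$ and $R_0$. ∎

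## Appendix C: Theorem 1 (formal)

**Theorem 1.** *Let $n\ge3$. There is an integer $k$ such that every generic $n$-body state $\mathbf x$ has the following properties.*

*(a) Every rival with at most $n$ bodies is equivalent to $\mathbf x$.*

*(b) No generic state with more than $n$ bodies is a rival.*

*(c) There are $C,\delta_0>0$ with the following property. If the signal of a state with at most $n$ bodies has derivatives of orders $0,\dots,k$ at $t=0$ within $\delta\le\delta_0$ of those of $z$, then that state is equivalent to one within $C\delta$ of $\mathbf x$.*

*(d) Let the solution exist on an open interval $I\ni0$. For almost every $(t_1,\dots,t_{7n-5})\in I^{7n-5}$, every solution on $I$ with at most $n$ bodies and the same values $\dot z(t_i)$ is equivalent to it after a translation along $e$.*

We use standard facts about semialgebraic sets [15]. They are closed under projection and have finite stratifications by manifolds. One with empty interior lies in a proper algebraic subset. A surjective semialgebraic map has a semialgebraic section, and a semialgebraic map on an open set is analytic on a dense open subset.

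*Proof of (a).* The derivatives $D^jz$ are polynomials in $m$, $q$, $v$ and the reciprocal distances. By Hilbert's basis theorem, equality of signals among systems with at most $n$ bodies is equivalent to equality of their first $k+1$ derivatives, for some $k$. So the states having an inequivalent rival with $n'\le n$ bodies form a semialgebraic set.

Suppose this set has interior. Then there is an analytic map $\Psi$, on an open set $U$ of generic states, such that $\Psi(\mathbf x)$ is an inequivalent rival of $\mathbf x$. We shrink $U$ as needed and mark the rival's quantities with primes.

**Step 1: the rival is generic.** Differentiating the equality of signals gives $\mathcal V\subset\mathcal V'$. Hence $7n-5\le7n'$, and $n'=n$. The dimension of $\mathcal V'$ never exceeds its generic value, so $\mathcal V'=\mathcal V$.

The equivalence class of the rival has dimension five unless all its bodies lie on a line parallel to $e$ and have equal transverse velocities. The signals of such states depend on only $3n<7n-5$ parameters, so we may assume that $\Psi$ avoids them. The image of $d\Psi$ and the tangent space of the equivalence class then span the whole tangent space. After composing $\Psi$ with a fixed equivalence, we may therefore assume that $\Psi(U)$ consists of generic states.

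**Step 2: the responses agree.** The rival's response function lies in $\Lambda^2\mathcal V$ and has constant Wronskian. By Proposition 1,

$$R'=cR+c'\,1\wedge t+c''R_0.$$

We show that $c\ne0$ and $c''=0$ by comparing ranks.

Let $\mathcal V_{\rm rel}\subset\mathcal V$ come from the variations that fix the masses and the position and velocity of the center of mass. These variations form a symplectic space of dimension $6n-6$ that meets $\mathcal N$ in a line. Consequently

$$R_{\rm rel}=R-\Big(\sum_i m_i\Big)^{-1}1\wedge t\ \in\ \Lambda^2\mathcal V_{\rm rel}$$

has rank $6n-8$. So does $R'_{\rm rel}$. If $c=0$, the latter would have rank at most four, so $c\ne0$.

Let $\bar v$ be the radial velocity of the center of mass, so that $\dot z-\bar v\in\mathcal V_{\rm rel}$. The function $\varphi=t\dot z-2z$ comes from $-2S_1-S_2$, which changes the masses. Hence $1,t,\varphi$ are independent modulo $\mathcal V_{\rm rel}$. For some constant $\tilde c$,

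$$R'_{\rm rel}=\left[cR_{\rm rel}-c''\,t\wedge(\dot z-\bar v)\right]+1\wedge(c''\varphi+\tilde c\,t).$$

The term in square brackets has rank at least $6n-8$, as one sees by working modulo $t$. If $c''\ne0$, the last term adds two to the rank. Therefore $c''=0$.

**Step 3: the visible body can be displaced.** Let $E=\partial/\partial z$ and $K=\partial/\partial\dot z$ act on body 1 alone. By Eq. (2),

$$R(0,t)=m_1^{-1}\delta_Kz(t),\qquad \partial_sR(0,t)=-m_1^{-1}\delta_Ez(t).$$

Differentiating twice in $t$ removes the term $1\wedge t$. With $\lambda=m_1/(cm_1')$, we obtain

$$\delta_K\ddot z=\lambda\,\delta_K\ddot z',\qquad\delta_E\ddot z=\lambda\,\delta_E\ddot z'.$$

Pass to the local quotients by all translations, all boosts and rotations about $e$. By Proposition 1(i), local coordinates on both quotients can be chosen among the functions $D^j\ddot z$. So $\Psi$ descends to a local diffeomorphism carrying $D,K,E$ to $D,\lambda K,\lambda E$.

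The fields $K$ and $E$ are independent and commute, so $K\lambda=E\lambda=0$. Thus displacing the visible body by $se$ in the true system corresponds to displacing it by $\lambda se$ in the rival.

**Step 4: reconstruction.** For $j\ge2$, write $q_j-q_1=\zeta_je+u_j$ with $u_j\perp e$, and put

$$F_j(s)=\left((\zeta_j-s)^2+|u_j|^2\right)^{-3/2}.$$

Equality of the accelerations after the displacement reads

$$\sum_jm_j(\zeta_j-s)F_j(s)=\sum_j\frac{m_j'(\zeta_j'-\lambda s)}{\left((\zeta_j'-\lambda s)^2+|u_j'|^2\right)^{3/2}}.$$

Square roots of distinct monic irreducible quadratics, together with $1$, are linearly independent over $\mathbb R(s)$. Both states are generic and all masses are positive. So, after a relabeling that we may take to be fixed on $U$,

$$\lambda>0,\qquad\zeta_j'=\lambda\zeta_j,\qquad|u_j'|=\lambda|u_j|,\qquad m_j'=\lambda^2m_j.$$

The last equation gives $D\lambda=0$, so $\ddot\zeta_j'=\lambda\ddot\zeta_j$. The displacement does not change the forces between hidden bodies. As an identity in $s$, this equation therefore becomes

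$$(\lambda m_1-\lambda^{-2}m_1')(\zeta_j-s)F_j+(\lambda-1)\sum_{l\ge2}m_l(\zeta_l-s)F_l=\text{const}.$$

Since $n\ge3$, there is a term with $l\ne j$, and it forces $\lambda=1$. Then $m_1'=m_1$.

Next we differentiate $|u_j'|^2=|u_j|^2$ twice in time, using

$$\tfrac12D^2|u_j|^2=|\dot u_j|^2-m_1|u_j|^2F_j-\sum_{l\ge2}m_l(u_j\cdot u_l)F_l+\sum_{l\ne1,j}\frac{m_l\,u_j\cdot(u_l-u_j)}{r_{jl}^3}.$$

The coefficients of $F_l(s)$ give $u_j'\cdot u_l'=u_j\cdot u_l$ throughout $U$. The remaining terms then give $|\dot u_j'|=|\dot u_j|$.

At a given state, an orthogonal map fixing $e$ makes $u_j'=u_j$ for all $j$. Since $u_2$ and $u_3$ span $e^\perp$, differentiating the equality of inner products gives $\dot u_j'=\dot u_j+\Omega\,e\times u_j$ for a single number $\Omega$. Equality of the speeds becomes

$$\Omega(\Omega+2\omega_j)=0,\qquad\omega_j=e\cdot(u_j\times\dot u_j)/|u_j|^2.$$

Generically $\omega_2\ne\omega_3$, so $\Omega=0$. The two states have the same masses, relative positions, relative velocities, $z$ and $\dot z$. They are equivalent, which is a contradiction. ∎

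*Proof of (b).* Apply (a) to the larger state. ∎

*Proof of (c).* Enlarge $k$ so that the map $\mathbf x\mapsto(z,\dots,D^kz)$ has generic rank $7n-5$. The values of these maps on all states with at most $n$ bodies form a semialgebraic set $\mathcal J$ of dimension $7n-5$. Outside a subset of smaller dimension, $\mathcal J$ is locally a manifold of that dimension. The preimage of this subset has empty interior.

At a generic state the map is therefore a submersion onto $\mathcal J$. A point of $\mathcal J$ within a small distance $\delta$ of the image of $\mathbf x$ is the image of a generic state within $C\delta$ of $\mathbf x$. Apply (a) to that state. ∎

*Proof of (d).* We use the dimension count of Sontag [16]; see also [17]. Normalize the competing states so that $q_1'=0$, $v_1'\parallel e$, and $q_2'$, if present, lies in the $xz$-plane. Those whose solutions exist on $I$ and have $\dot z'\not\equiv\dot z$ form finitely many analytic manifolds of dimension at most $7n-6$.

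Consider the analytic set of tuples $(\mathbf x',t_1,\dots,t_{7n-5})$ with $\dot z'(t_i)=\dot z(t_i)$ for all $i$. Its fibers over $\mathbf x'$ are discrete, so it has dimension at most $7n-6$. Its projection to $I^{7n-5}$ has measure zero. For times outside this projection, matching the measurements forces $\dot z'\equiv\dot z$, and (a) applies after a translation along $e$. ∎

## Appendix D: Theorem 2 (formal)

Let $L$ be the Newtonian Lagrangian and let $Q$ now denote the center of mass of all $n$ bodies.

**Theorem 2.** *Let $n\ge3$, and fix positive masses outside a certain proper algebraic subset. Let $\Psi$ be a smooth map from a nonempty open set of Newtonian initial conditions to initial conditions of a model (4). Suppose that corresponding solutions satisfy $q(t)=q_1(t)$ near $t=0$. Then $d\ge3n-3$.*

*If $d=3n-3$, then near the image of each generic state there are configuration coordinates $(q_1=q,q_2,\dots,q_n)$ for the model in which $\Psi$ is the identity and*

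$$L'=aL+b|\dot Q|^2,$$

*up to a total time derivative and an additive constant. Here $a\ne0$ and $b$ are constants.*

*Proof.* Choose masses for which generic states exist. If Proposition 1 holds at a generic state, it also holds there for an open set of lines of sight $e$. Write $\mathcal N_e\subset\mathfrak e$ for the corresponding kernels. Their intersection is zero.

The differentials of the functions $D^jq_1$ therefore span the cotangent space at fixed masses. These functions factor through $\Psi$, so $\Psi$ is an immersion and $d\ge3n-3$.

Suppose equality holds, and identify the two phase spaces locally by $\Psi$. The two flows act in the same way on all $D^jq_1$, so they coincide. Let $\Pi'$ be the Poisson tensor of the model.

**Step 1: comparing the brackets.** Both brackets satisfy

$$\{q^i,q^j\}=\{\dot q^i,\dot q^j\}=0,\qquad\{q^i,\dot q^j\}=\text{const}\cdot\delta^{ij}, \tag{D1}$$

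where superscripts denote components of the visible position. Differentiating along the flow shows that $\{q^i,\ddot q^j\}=0$ and that $\{\dot q^i,\ddot q^j\}$ is symmetric.

Apply Proposition 1(ii) to the image of $\Pi'$. The term $R_0$ cannot occur, because it involves a variation of the masses. Let $T_e$ and $G_e$ be the translation and boost along $e$. Then, in the quotient by $\mathcal N_e$,

$$\Pi'\equiv c_e\Pi+c'_e\,T_e\wedge G_e. \tag{D2}$$

Evaluating on $dr_{12}$ and $d\dot r_{12}$ shows that $c_e=c$ does not depend on $e$. If $\xi$ annihilates $\mathfrak e$, then $(\Pi'-c\Pi)\xi$ lies in every $\mathcal N_e$ and so vanishes. Thus $\Pi'-c\Pi\in\Lambda^2\mathfrak e$.

Let $\Omega_i$ be the rotation about the $i$th axis, corrected by a translation and a boost so that it fixes $(q_1,v_1)$ at the given state. By Eq. (D1),

$$\Pi'-c\Pi=c'\sum_iT_i\wedge G_i+\sum_{i,j}(\alpha_{ij}T_i+\beta_{ij}G_i)\wedge\Omega_j+\Gamma,$$

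where $\Gamma\in\Lambda^2\mathrm{span}\{\Omega_i\}$. Eq. (D2) says that $\alpha^{\mathsf T}e$ and $\beta^{\mathsf T}e$ are parallel to $e$, and that $\Gamma$ vanishes modulo $\sum_i e_i\Omega_i$. This holds for an open set of $e$. Hence $\alpha$ and $\beta$ are scalar matrices and $\Gamma=0$.

Translations and boosts fix $\ddot q$, while the matrix $\Omega_i\ddot q^j$ is antisymmetric and generically nonzero. The two consequences of Eq. (D1) now give $\alpha=\beta=0$.

The bivector $\sum_i T_i\wedge G_i$ is a multiple of the Poisson tensor of the center of mass. So the model's symplectic form is

$$\omega'=a\,\omega_{\rm rel}+a'\,\omega_{\rm cm},$$

where $\omega_{\rm rel}$ and $\omega_{\rm cm}$ are the Newtonian forms of the relative and center-of-mass motions, and $a=1/c$ and $a'$ are nonzero functions. Both factors have dimension at least four, so $d\omega'=0$ forces $a$ and $a'$ to be locally constant.

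**Step 2: recovering the positions.** Functions of the model's configuration $(q,\theta)$ include $q$ and $\ddot q=-\mu^{-1}\nabla_qV'$. They are closed under $f\mapsto\{f,\dot q^i\}'$. On functions of the Newtonian relative positions, this operation is $(c/m_1)\,\partial/\partial q_1^i$. Hence all $q_1$-derivatives of

$$\sum_{j\ge2}m_j(q_j-q_1)/r_{1j}^3$$

are functions of $(q,\theta)$.

Take a tangent vector that fixes $(q,\theta)$. It fixes $q_1$ and all these derivatives. So the field of the dipoles $m_j\delta q_j$, placed at the points $q_j$, vanishes to infinite order at $q_1$. By analyticity it vanishes identically, and its singularities give $\delta q_j=0$ for all $j$.

Both configuration spaces have dimension $3n$, so $(q_1,\dots,q_n)$ are local configuration coordinates for the model. Their time derivatives are the $v_j$ because the flows coincide.

In these coordinates, $L'$ has the same symplectic form and flow as $aL+b|\dot Q|^2$, where $b=\frac12(a'-a)\sum_i m_i$. Equality of the forms makes the difference of the two Lagrangians a total derivative plus a function of position. Equality of the flows makes that function constant. ∎
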